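# Monitors, Probes and Missing Information: Finite-Sample Limits of Multicast Loss Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many probes are needed to infer link losses from a given set of monitors? For one multicast tree monitored at its receivers, Ji and Elwalid gave a large-sample lower bound on the estimation error under a spectral condition. We prove a lower bound that needs no such condition and holds for every sample size, estimator and adaptive probing strategy. It allows several sources, and passive or active monitors anywhere in the interior. We assume independent losses and a known topology with at most one directed path between two nodes. The bound is an average over any prescribed box of pass probabilities with a common logarithmic width of at most one. For each fixed schedule of multicast probes, it is attained up to an absolute constant. On uniform trees with $d$ internal nodes, we then determine the growth exponent of the number of probes when $d^\mu$ internal monitors, $\mu<1$, are placed optimally. For such trees with edge monitors only, we locate the critical loss for linear growth. We also show that, with random link losses, large-sample bounds can overstate the number of probes by a power of $d$.**

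***Index Terms*—Adaptive probing, missing information, monitor placement, multicast inference, sample complexity, scalability.**

## I. Introduction

Losses inside a network can be inferred from multicast probes, because receivers that share a link lose the same packets on it [2]. An operator who relies on such inference pays for monitors and for probes. It is therefore important to know how the accuracy depends on both, and how far one can replace the other.

Ji and Elwalid [1] studied this dependence for a tree with one source and with monitors at the receivers. Their main theorem bounds the squared error after $n$ probes from below by

$$\frac1n\sum_{j}\frac{\sigma_j^2}{\hat\lambda_j}. \tag{1}$$

The sum runs over the unobservable nodes, $\sigma_j^2$ is a complete-data variance, and $\hat\lambda_j$ is the speed of a decoupled expectation-maximization (EM) recursion. The theorem assumes that the off-diagonal part of the missing information matrix has spectral radius below one. It also identifies the error with its large-sample value. The range of the spectral condition, a matching upper bound, and the benefit and placement of active monitors were left open.

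What replaces (1) when the number of probes is finite? We assign to each link $j$ an explicit quantity $W_j$, with one term for the link and one for each unobservable endpoint. Suppose that the logarithm of every pass probability $\alpha_j$ is known to within $\tau\le1$. Theorem 1 shows that no strategy and no estimator can beat the squared error $\alpha_j^2\min\{\tau^2,W_j\}$ by more than an absolute constant, on average over this range. Theorem 2 attains that error for every fixed multicast schedule. The constants do not depend on the size, the degrees, the losses or the monitors.

What do internal monitors gain? Since the lower bound covers all placements and strategies, we can optimize over them on uniform trees. If the number of monitors is a power of the network size below one, filling the top layers gives the optimal growth exponent, and this exponent exceeds one.

Besides [1], the closest work is that of Cáceres *et al.* [2], who derived the maximum likelihood estimator and its asymptotic distribution. Several sources are treated in [3]–[5]. We use the estimator of [2] in the pooled form of [4], [5]. Its equation at a node is Darroch's multiple-recapture equation, and our node term is his asymptotic variance [6]. The variance formulas in [5] treat one parameter with the others held fixed. Probing designs are compared through Fisher information in [7]–[9], and an online allocation rule, with guarantees verified on stars, is given in [10]. Finite-sample upper bounds for a different latent tree model, at small noise, appear in [11]. To our knowledge, none of these works gives a finite-sample lower bound for arbitrary estimators, or the tradeoff between monitors and probes.

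Section II states the problem. Section III defines $W_j$ and the estimator. Section IV gives the bounds, and Section V applies them to scalability. Sections VI and VII contain implications and conclusions. Proofs are in the appendices.

## II. Problem

### A. Network and Monitors

The network is a known finite directed acyclic graph with at most one directed path between any two nodes. Thus the part downstream of a node $k$, including $k$, is a tree $T_k$. A single multicast tree is an example, but a node may also have several parents.

The nodes in a set $O$ carry monitors, which record the probes that reach them. The monitors in $S\subseteq O$ are *active*, meaning that they can also launch probes. The others are *passive*. Every node is reachable from $S$. The remaining nodes form the unobservable set $U$, and each of them has at least two outgoing links.

A probe launched at $s$ is replicated along $T_s$. It passes link $j$ with probability $\alpha_j\in(0,1)$, independently over links and probes. Let $A_{sk}$ be the product of the $\alpha_j$ along the path from $s$ to $k$. We set $A_{ss}=1$, and $A_{sk}=0$ if there is no path.

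### B. Probing Strategies

At each step a *strategy* either stops or launches a probe from some $s\in S$. It may restrict the probe to a subtree of $T_s$, as in unicast or flexicast probing [7]. Its choices may be randomized and may depend on all earlier records. We assume that it stops almost surely.

Let $n_s=n_s(\alpha)$ be the expected number of probes launched at $s$, and put

$$m_k=\sum_{s\in S}n_sA_{sk}. \tag{2}$$

When no probe is restricted, $m_k$ is the expected number of probes that reach $k$ or start there. A *fixed schedule* sends a deterministic number of unrestricted probes from each source.

### C. Prior Knowledge

A *box of width* $\tau\in(0,1]$ is a set

$$B=\{\alpha:\ \bar a_je^{-\tau}\le\alpha_j\le\bar a_j\ \text{ for all }j\},$$

where the numbers $\bar a_j\in(0,1)$ are arbitrary. As in [1], we regard the true parameters as random. Take independent variables $\zeta_j$, one per link, and $\eta_k$, one per node, all uniform on $[0,1]$. Let $\pi_B$ be the distribution on $B$ given by

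$$\ln\alpha_j=\ln\bar a_j-\frac\tau3\,(\zeta_j+\eta_k+1-\eta_u),\qquad j=(u,k). \tag{3}$$

The variable $\eta_k$ expresses uncertainty about whether a loss occurs just before or just after node $k$.

## III. Missing Information

### A. Link and Node Terms

A probe is *confirmed* on $j=(u,k)$ if it passes $j$ and reaches some monitor in $T_k$. Given that it reaches $u$, this happens with probability $\beta_j=\alpha_jv_k$, where $v_k=1-q_k$ and

$$q_k=0\quad(k\in O),\qquad q_k=\prod_{i\in\mathrm{out}(k)}(1-\beta_i)\quad(k\in U).$$

Here $\mathrm{out}(k)$ is the set of links leaving $k$. Given that a probe reaches $k$, its confirmations on these links are independent. For $k\in U$, let $\lambda_k$ be the probability that at least two of them occur. With $o_i=\beta_i/(1-\beta_i)$,

$$\frac{\lambda_k}{q_k}=\sum_{F\subseteq\mathrm{out}(k),\,|F|\ge2}\ \prod_{i\in F}o_i. \tag{4}$$

For a link $j=(u,k)$ we define

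$$W_j=w_j+\omega_u+\omega_k,\qquad w_j=\frac{1-\beta_j}{m_u\beta_j},\qquad \omega_k=\frac{q_k}{m_k\lambda_k}, \tag{5}$$

with $\omega_k=0$ at monitors and $1/0=\infty$. The link term $w_j$ is binomial noise. The node term $\omega_k$ accounts for not knowing how many probes reached $k$.

### B. Estimation

Consider a fixed schedule. Let $N_k$ be the number of probes that reach $k$ or start there, and $Z_j$ the number confirmed on link $j$. For $k\in O$ put $\hat N_k=Z_k=N_k$.

For $k\in U$, let $Z_k$ count the probes confirmed on at least one outgoing link. If at most one outgoing link has $Z_i>0$, put $\hat N_k=Z_k$. Otherwise let $\hat N_k$ be the root in $[Z_k,\infty)$ of

$$1-\frac{Z_k}{x}=\prod_{i\in\mathrm{out}(k)}\Big(1-\frac{Z_i}{x}\Big), \tag{6}$$

or $\infty$ if there is none. Appendix II shows that there is at most one root. For $j=(u,k)$, the estimate is

$$\tilde\alpha_j=\frac{Z_j/\hat N_u}{Z_k/\hat N_k}. \tag{7}$$

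We set $\tilde\alpha_j=1$ if $Z_j=0$ or if $\hat N_u$ or $\hat N_k$ is infinite. Apart from these conventions, (7) is the estimator of [2], [4], [5].

## IV. Analysis

### A. Bounds

Both theorems hold for every network and set of monitors described in Section II.

**Theorem 1:** Let $B$ be a box of width $\tau$, and let $c_0=10^{-7}$. For every strategy, every estimator $\hat\alpha$ and every link $j$,

$$\int\mathbf E_\alpha(\hat\alpha_j-\alpha_j)^2\,d\pi_B(\alpha)\ \ge\ c_0\int\alpha_j^2\min\{\tau^2,W_j(\alpha)\}\,d\pi_B(\alpha). \tag{8}$$

**Theorem 2:** For every fixed schedule, every $\alpha$ and every link $j$,

$$\mathbf E_\alpha\min\{\ln^2(\tilde\alpha_j/\alpha_j),\,1\}\le3200\,W_j(\alpha). \tag{9}$$

If $\hat\alpha$ is the coordinatewise projection of $\tilde\alpha$ onto a box $B$ of width $\tau$, then for all $\alpha\in B$,

$$\mathbf E_\alpha(\hat\alpha_j-\alpha_j)^2\le24000\,\alpha_j^2\min\{\tau^2,W_j(\alpha)\}. \tag{10}$$

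The proofs are in Appendices I and II. We have not tried to optimize the constants.

The bounds can be summed over any set of links. They also give a statement free of the prior: for every fixed schedule and every box,

$$c_0\ \le\ \inf_{\hat\alpha}\ \sup_{\alpha\in B}\ \frac{\mathbf E_\alpha\|\hat\alpha-\alpha\|^2}{\sum_j\alpha_j^2\min\{\tau^2,W_j(\alpha)\}}\ \le\ 24000 .$$

The node terms have a simple explanation. Multiply the pass probabilities into an unobservable node by a common factor, and divide those out of it by the same factor. No path between monitors changes its pass probability. The change can be detected only through correlations between different outgoing branches.

### B. Number of Measurements

Let $V_j(\alpha)$ be the value of $W_j$ when each source sends one probe. Suppose that a strategy has $n_s(\alpha)\le n$ for all $s$ and all $\alpha\in B$. Then $W_j\ge V_j/n$. By (8) and (10), the fixed schedule $n_s=n$ has a $\pi_B$-average error within an absolute constant of the best such strategy.

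Now suppose that such a strategy has total squared error at most $\delta$ throughout $B$, where $\delta<c_0\tau^2\min_{\alpha\in B}\min_j\alpha_j^2$. By (8), some $\alpha\in B$ satisfies $c_0\sum_j\alpha_j^2\min\{\tau^2,V_j/n\}\le\delta$. None of these minima can equal $\tau^2$. Hence

$$n\ \ge\ \frac{c_0}{\delta}\min_{\alpha\in B}\sum_j\alpha_j^2V_j(\alpha).$$

This is the finite-sample counterpart of the bound on the number of measurements in [1, eq. (12)].

### C. Relation to the Information-Matrix Bound

To compare with (1), we record the large-sample constant. It follows from the likelihood factorization of [4] and a calculation of the kind in [6] (Appendix III).

**Proposition:** For a fixed schedule with all $m_k>0$, the Fisher information $\mathcal I$ satisfies

$$(\mathcal I^{-1})_{jj}=\alpha_j^2\Big(W_j-\frac{q_k}{m_kv_k}\Big),\qquad j=(u,k). \tag{11}$$

For $n$ probes on a tree with a single source $0$, this equals $\sigma_j^2/n+\alpha_j^2(\omega_u+\omega_k)$, where $\sigma_j^2=\alpha_j(1-\alpha_j)/A_{0u}$.

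The rate $\hat\lambda_j$ is used in two senses in [1]. In the proof of the theorem it is a diagonal entry of the EM speed matrix, so that (1) equals $\sum_j1/\mathcal I_{jj}$. In this sense the terms of (1) never exceed ours, because $1/\mathcal I_{jj}\le(\mathcal I^{-1})_{jj}\le\alpha_j^2W_j$.

In the applications, [1, eq. (13)] evaluates $\hat\lambda_j$ as our $\lambda_k$. With this value, (1) can err in both directions. Take a shared link $1$ followed by two receiver links $2$ and $3$. Then

$$n(\mathcal I^{-1})_{11}=\alpha_1(1-\alpha_1)+\alpha_1q/\lambda .$$

As $\alpha_1\to1$ this stays positive, while $\sigma_1^2/\lambda\to0$. At $\alpha=(0.1,0.99,0.5)$ it is about $0.091$, while $\sigma_1^2/\lambda$ is about $0.182$. The spectral condition holds at the latter point. Indeed, the missing information per probe is a multiple below $0.0005$ of $zz^{\mathsf T}$, with $z=(1/0.09,-100,-2)$, so its off-diagonal absolute row sums are below $0.66$.

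## V. Scalability

We now consider the uniform tree. The source $0$ has one child, each node at depths $1,\dots,L-1$ has $b\ge2$ children, and the receivers are at depth $L$. There are $d=(b^{L-1}-1)/(b-1)$ internal nodes. We fix $b$ and let $L\to\infty$. The error is summed over all links. The three corollaries are proved in Appendix IV.

### A. Internal Monitors

Fix $a\in(0,1)$ and $\delta>0$. We require $\mathbf E_\alpha\|\hat\alpha-\alpha\|^2\le\delta$ whenever all $\alpha_j\ge a$. Costs are expected numbers of probes, in the worst case over these $\alpha$. Put

$$\rho=\log_b(1/a),\qquad g_0=\max\{1+\rho,\ 2\rho-2\}.$$

**Corollary 1:** Fix $0\le\mu<1$ and allow at most $d^\mu$ internal monitors. Up to factors polynomial in $L$, the least cost over all placements, strategies and estimators is $d^g$, where

$$g=\mu\gamma+(1-\mu)g_0 \tag{12}$$

and $\gamma$ is as follows.

| Case | Internal monitors | Cost | $\gamma$ |
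|---|---|---|---|
| (i) | passive | total probes | $1+\rho$ |
| (ii) | active | total probes | $1+\min\{1,\rho\}$ |
| (iii) | active | probes from the busiest source | $1$ |

In each case this cost is achieved by filling the top layers with monitors and using a fixed schedule.

The two terms in $g_0$ appear in [1, Appendix II], as a large-sample lower bound for edge monitors when $ba=o(1)$. The case $\mu=0$ shows that they give the true exponent for every fixed $a$.

### B. Edge Monitors: The Critical Loss

Linear growth is obtained in [1], from the lower bound alone, when the loss is $o(1/L)$. The threshold turns out to be larger.

**Corollary 2:** Use edge monitors only, fix $\delta>0$, and let $a=e^{-\epsilon}$ with $2/L\le\epsilon\le1/4$. For large $L$, the least cost is

$$\Theta\big(\epsilon\,e^{\epsilon L}\,d/\delta\big),$$

with constants depending only on $b$. Thus $O(d)$ probes suffice if and only if $\epsilon L\le\ln L-\ln\ln L+O(1)$.

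### C. Edge Monitors: Random Losses

The truncation at $\tau^2$ in Theorem 1 can change the growth rate. Let the $\alpha_j$ be independent with a common density on $[a,a']$ that is bounded away from zero, where $1/b<a<a'<1$. Put $\Lambda(\theta)=\log_b\mathbf E\,\alpha_j^{-\theta}$.

**Corollary 3:** Use edge monitors only and fix $0<\kappa\le1$. The least number of probes for which the Bayes error is at most $d^{1-\kappa}$ is $d^{g+o(1)}$, where

$$g=\inf_{0<\theta\le1}\frac{\kappa+\Lambda(\theta)}{\theta}. \tag{13}$$

Averaging (1) or (11) over this prior gives the exponent $\kappa+\Lambda(1)$ instead. That exponent is strictly too large when $\kappa<\Lambda'(1)-\Lambda(1)$, a positive threshold by strict convexity. The large-sample formulas are then dominated by rare links that receive almost no probes, although the actual error on such a link is bounded. Expression (13) has the form of the free energy of a directed polymer on a tree [12].

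## VI. Practical Implications

For a candidate set of monitors and nominal losses, all the $W_j$ are obtained in two passes. One pass runs upstream and gives $\beta$, $q$ and $\lambda$. The other runs downstream and gives $m$. No matrix has to be inverted, and the three terms show where the error comes from.

On uniform trees with $0<\mu<1$, Corollary 1 separates the uses of a monitor. Passive monitors lower the growth exponent only under extreme loss, $a<b^{-3}$. Active monitors lower the exponent of the total number of probes exactly when $ba<1$. They lower the exponent of the load per source at every loss level.

## VII. Conclusion

We have given a finite-sample lower bound for multicast loss inference that covers internal monitors and adaptive probing. It is tight up to an absolute constant for fixed schedules, and for adaptive strategies under a common budget per source. On uniform trees it determines the tradeoff between monitors and probes.

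We have not shown that an adaptive strategy can learn the best division of a total budget on an arbitrary network. Optimal placement on irregular networks, and networks with several directed paths between two nodes, also remain open.

## Appendix I: Proof of Theorem 1

We use two perturbations. The *link move* at $j$ multiplies $\alpha_j$ by $e^t$. The *node move* at $k\in U$ multiplies the pass probabilities into $k$ by $e^t$ and those out of $k$ by $e^{-t}$. The argument follows Le Cam's testing method (see [13]), with a covering step that keeps the dependence of $n_s$ on $\alpha$.

**Lemma 1:** Let $\alpha'$ result from $\alpha$ by a move with $|t|\le1/3$, and let both vectors have entries in $(0,1)$. Let $P_s$ and $P_s'$ be the corresponding laws of the records of one unrestricted probe from $s$. Then

$$\chi^2(P_s'\|P_s)\le\frac32t^2\cdot\begin{cases}A_{su}\,\beta_j/(1-\beta_j)&\text{for the link move at }j=(u,k),\\ A_{sk}\,\lambda_k/q_k&\text{for the node move at }k,\end{cases}$$

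where the right side is evaluated at $\alpha$.

*Proof:* For $|t|\le1/3$ we have $(e^{|t|}-1)^2\le\frac32t^2$.

For the link move, reveal whether the probe reaches $u$ and whether it is confirmed on $j$. Given these two bits, the law of the records does not involve $\alpha_j$. By data processing, the divergence is at most $A_{su}$ times that of Bernoulli$(e^t\beta_j)$ from Bernoulli$(\beta_j)$. The latter equals $(e^t-1)^2\beta_j/(1-\beta_j)$.

For the node move we may assume $k\in T_s$. Let $j=(u,k)$ be the unique link into $k$ in $T_s$. Reveal whether the probe reaches $u$, and the vector $y$ of confirmations on $\mathrm{out}(k)$. The records below an unconfirmed outgoing link are all zero. Below a confirmed one, they are those of a probe started at its head and conditioned to reach a monitor. So the conditional law of the records is again unchanged by the move.

Let $R_r$ be the product of the laws Bernoulli$(r\beta_i)$, $i\in\mathrm{out}(k)$. In particular, $R_0$ is the point mass at zero. Put $r=e^{-t}$. Given that the probe reaches $u$, the two laws of $y$ are

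$$Q=\alpha_jR_1+(1-\alpha_j)R_0,\qquad Q'=\alpha_j\tilde R+(1-\alpha_j)R_0,$$

where $\tilde R=R_r/r+(1-1/r)R_0$ is a signed measure. Since $Q\ge\alpha_jR_1$ and $A_{su}\alpha_j=A_{sk}$,

$$\chi^2(P_s'\|P_s)\le A_{su}\,\chi^2(Q'\|Q)\le A_{sk}\,\mathbf E_{R_1}\big(\tilde R/R_1-1\big)^2. \tag{14}$$

Let $\phi_F=\prod_{i\in F}(y_i-\beta_i)/(1-\beta_i)$. Under $R_1$ these functions are orthogonal, and $\mathbf E\phi_F^2=\prod_{i\in F}o_i$. With $z=1-r$,

$$R_r/R_1=\sum_F(-z)^{|F|}\phi_F,\qquad R_0/R_1=\sum_F(-1)^{|F|}\phi_F .$$

The coefficient of $\phi_F$ in $\tilde R/R_1$ is therefore $(-1)^{|F|}(z^{|F|}-z)/(1-z)$. It is $1$ for $F=\emptyset$ and $0$ for $|F|=1$. For $|F|\ge2$ its modulus is $|z|\,|1+z+\dots+z^{|F|-2}|$. This is at most $z/(1-z)$ if $z\ge0$, and at most $|z|$ if $-1\le z<0$. In both cases the bound equals $e^{|t|}-1$. By (4), the expectation in (14) is at most $(e^{|t|}-1)^2\lambda_k/q_k$. Q.E.D.

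**Lemma 2:** Suppose that $\chi^2(P_s'\|P_s)\le\xi_s$ for all $s$, and that a strategy satisfies $\sum_sn_s(\alpha)\xi_s\le1/32$. Then the laws $P$ and $P'$ of its entire history are at total variation distance at most $1/2$.

*Proof:* The records of a restricted probe are a function of those of an unrestricted one, so we may assume that no probe is restricted. Interrupt the strategy just before a launch that would take the running sum of the $\xi_s$ above $1/8$. By Markov's inequality, an interruption has probability at most $1/4$ under $\alpha$.

Relative entropy is at most $\chi^2$. By the chain rule, the interrupted history under $\alpha'$ has relative entropy at most $1/8$ with respect to that under $\alpha$. By Pinsker's inequality, these two laws are at distance at most $1/4$. For any event $D$,

$$P(D)\le P(D,\text{ no interruption})+\tfrac14\le P'(D,\text{ no interruption})+\tfrac12\le P'(D)+\tfrac12 .$$

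Q.E.D.

**Lemma 3:** Let $(P_y)$ be a family of laws indexed by a compact interval $J$. Let $h:J\to[0,|J|/2]$ be measurable, and suppose that $P_y$ and $P_{y'}$ are at distance at most $1/2$ whenever $|y'-y|\le h(y)$. Then every estimator $\hat y$ satisfies

$$\int_J\mathbf E_y(\hat y-y)^2\,dy\ge\frac1{4320}\int_Jh(y)^2\,dy .$$

*Proof:* For each $y$ with $h=h(y)>0$, choose an interval $J_y\subseteq J$ of length $h$ with endpoint $y$. For $y'\in J_y$,

$$\mathbf E_{y'}(\hat y-y')^2\ge\frac{h^2}{36}\Big[P_y\big(|\hat y-y'|\ge h/6\big)-\frac12\Big].$$

Whatever the value of $\hat y$, the points of $J_y$ at distance at least $h/6$ from it have measure at least $2h/3$. Hence the integral of the error over $J_y$ is at least $h^3/216$.

By the Vitali covering lemma, there is a countable disjoint subfamily of these intervals, of lengths $h_i$, such that every $J_y$ meets a member with $h(y)\le2h_i$. The point $y$ then lies in the concentric interval of length $5h_i$. So $\int h^2\le20\sum_ih_i^3$, while the integrated error is at least $\sum_ih_i^3/216$. Q.E.D.

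**Bound on a segment.** Let $\alpha(y)$, $y\in J$, be generated by the link move at $j$, or by the node move at an unobservable endpoint of $j$, with $t=y$ and $|J|=\tau/3$. Assume that all entries stay in $(0,1)$. Let $w(y)$ be the corresponding term of (5) at $\alpha(y)$, and put $h(y)=\min\{\tau,\sqrt{w(y)}\}/7$.

If $h(y)>0$ and $|y'-y|\le h(y)$, then Lemma 1 and (2) give

$$\sum_sn_s(\alpha(y))\,\xi_s\le\frac{3h(y)^2}{2w(y)}\le\frac3{98}<\frac1{32}.$$

So Lemmas 2 and 3 apply. Since $\ln\alpha_j(y)$ equals a constant plus or minus $y$,

$$\int_J\mathbf E_{\alpha(y)}\big(\ln\hat\alpha_j-\ln\alpha_j(y)\big)^2dy\ \ge\ \frac1{211680}\int_J\min\{\tau^2,w(y)\}\,dy. \tag{15}$$

**Completion of the proof.** Let $j=(u,k)$. Projection onto $B$ does not increase the error, so assume $\hat\alpha\in B$. Then $|\hat\alpha_j-\alpha_j|\ge e^{-1}\bar a_j\,|\ln\hat\alpha_j-\ln\alpha_j|$.

Condition on all the variables in (3) except $\zeta_j$. Then $\alpha$ is uniform on a link segment of length $\tau/3$, and (15) applies with $w=w_j$. If $k\in U$, leave $\eta_k$ free instead. This gives a node segment, and (15) applies with $w=\omega_k$. The same holds for $u$. At a monitored endpoint the node term is zero and the inequality is trivial.

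Integrate over the conditioning and average the three inequalities. We have

$$\min\{\tau^2,W_j\}\le\min\{\tau^2,w_j\}+\min\{\tau^2,\omega_u\}+\min\{\tau^2,\omega_k\}$$

and $\bar a_j\ge\alpha_j$. This proves (8) with the constant $1/(3e^2\cdot211680)>10^{-7}$. Q.E.D.

## Appendix II: Proof of Theorem 2

Write $\ell(x)=\min\{\ln^2x,1\}$, with $\ell(0)=\ell(\infty)=1$. Since $\min\{z,1\}\le2(1-e^{-z})$ for $z\ge0$,

$$\ell(x)\le4\big(1-\min\{x,1/x\}\big)^2\le4(x-1)^2. \tag{16}$$

Let $\lambda(p)$ be the probability of at least two successes in independent trials with probabilities $p=(p_i)$. It is nondecreasing in each $p_i$. Keeping each success with probability $r$ shows that

$$\lambda(rp)\ge r^2\lambda(p),\qquad 0\le r\le1. \tag{17}$$

**Lemma 4:** For $k\in U$ and $N\ge1$,

$$\mathbf E\big[\ell(\hat N_k/N)\mid N_k=N\big]\le\frac{384\,q_k}{N\lambda_k}.$$

*Proof:* Given $N_k=N$, the confirmations form an array of independent bits with $N$ rows and one column for each $i\in\mathrm{out}(k)$. Put

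$$p_i=Z_i/N,\qquad \hat q=\prod_i(1-p_i),\qquad \bar\lambda=\lambda(p),\qquad \Delta=\hat q-(1-Z_k/N).$$

We first show that

$$\mathbf E[\ell(\hat N_k/N)\mid p]\le\frac{24\,\hat q}{1+N\bar\lambda}. \tag{18}$$

*Step 1: the root.* Suppose $\bar\lambda>0$. On $(0,N/Z_k]$ define

$$G(r)=\frac{Z_k}N-\frac{1-\prod_i(1-rp_i)}r .$$

Its zeros correspond to the roots $x=N/r$ of (6). We have $G(1)=\Delta$, $G(N/Z_k)\ge0$, and $G'(r)=\lambda(rp)/r^2>0$. So there is at most one zero. By (17) and monotonicity, $G'(r)\ge\bar\lambda\min\{1,r^{-2}\}$.

If a zero $r$ exists, integrating between $r$ and $1$ gives $|\Delta|\ge\bar\lambda(1-\min\{r,1/r\})$. If none exists, then $G>0$ throughout, and integrating over $(0,1)$ gives $\Delta\ge\bar\lambda$. In either case, by (16),

$$\ell(\hat N_k/N)\le4\Delta^2/\bar\lambda^2. \tag{19}$$

*Step 2: the conditional variance.* If $\bar\lambda=0$ or $\hat q=0$, then $\hat N_k=Z_k=N(1-\hat q)$, and (18) follows from (16). Assume now that both are positive, which forces $N\ge2$.

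Given $p$, the columns are independent and uniformly arranged. Put $\hat o_i=p_i/(1-p_i)\le N-1$. A given row is zero with probability $\hat q$. Two given rows are both zero with probability $\hat q^2\prod_i(1-\hat o_i/(N-1))$. Since $1-Z_k/N$ is the fraction of zero rows, the Bonferroni inequality gives

$$\begin{aligned}\mathbf E[\Delta^2\mid p]&=\frac{\hat q(1-\hat q)}N+\frac{N-1}N\,\hat q^2\Big[\prod_i\Big(1-\frac{\hat o_i}{N-1}\Big)-1\Big]\\&\le\frac{\hat q}{N}\Big(1-\hat q-\hat q\sum_i\hat o_i\Big)+\frac{\hat q^2\sum_{i<i'}\hat o_i\hat o_{i'}}{N(N-1)}\ \le\ \frac{\hat q\bar\lambda}{N-1}.\end{aligned}$$

In the last step, the term in parentheses equals $\bar\lambda$, and $\hat q\sum_{i<i'}\hat o_i\hat o_{i'}\le\bar\lambda$. By (19), the left side of (18) is at most $8\hat q/(N\bar\lambda)$. This proves (18) when $N\bar\lambda\ge1/2$.

If $N\bar\lambda<1/2$, let $p_i$ be the smallest positive entry of $p$, and let $q'=\prod_{i'\ne i}(1-p_{i'})$. Then $\bar\lambda\ge p_i(1-q')\ge(1-q')/N$, so $q'>1/2$. Another entry is at least $p_i$, so $1-p_i\ge q'$. Hence $\hat q>1/4$, and (18) holds because $\ell\le1$.

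*Step 3: averaging.* For $Z\sim\mathrm{Bin}(N,\beta)$, $Z'\sim\mathrm{Bin}(N-1,\beta)$ and any function $\psi$,

$$\mathbf E[(1-Z/N)\psi(Z)]=(1-\beta)\,\mathbf E\psi(Z').$$

Applying this to each column gives

$$\mathbf E\,\frac{\hat q}{1+N\bar\lambda}=q_k\,\mathbf E\,\frac1{1+N\lambda(Z'/N)}, \tag{20}$$

where $Z'$ is now the vector of column sums of an array with $N-1$ rows. It remains to bound the last expectation by $16/(N\lambda_k)$. This is trivial for $N=1$.

For $N\ge2$, put $\lambda'=\lambda(Z'/(N-1))$. This is the conditional expectation, given $Z'$, of the fraction of rows with at least two ones. It therefore has mean $\lambda_k$ and variance at most $\lambda_k/(N-1)$. By Chebyshev's inequality, $\lambda'<\lambda_k/2$ has probability at most $8/(N\lambda_k)$. Outside this event, (17) gives $\lambda(Z'/N)\ge\lambda'/4\ge\lambda_k/8$. The required bound follows, and (18) and (20) prove the lemma. Q.E.D.

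**Proof of (9).** Let $j=(u,k)$. The count $Z_j$ is a sum of independent bits with total mean $m_u\beta_j$. So $\Pr(Z_j=0)\le e^{-m_u\beta_j}\le1/(m_u\beta_j)$. On this event the loss is $\ell(\alpha_j)\le4(1-\beta_j)$, which contributes at most $4w_j$.

If $Z_j\ge1$, then $N_u,N_k\ge1$. Since $\alpha_j=\beta_j/v_k$, (7) and the Cauchy–Schwarz inequality give

$$\ell\Big(\frac{\tilde\alpha_j}{\alpha_j}\Big)\le4\Big[\ell\Big(\frac{Z_j}{N_u\beta_j}\Big)+\ell\Big(\frac{Z_k}{N_kv_k}\Big)+\ell\Big(\frac{\hat N_u}{N_u}\Big)+\ell\Big(\frac{\hat N_k}{N_k}\Big)\Big].$$

This also holds when an $\hat N$ is infinite, as the right side is then at least $4$.

Each $N_k$ is a sum of independent bits with total mean $m_k$, so

$$\mathbf E[1/N_k;\,N_k\ge1]\le2\,\mathbf E\frac1{N_k+1}=2\int_0^1\mathbf E\,t^{N_k}\,dt\le2\int_0^1e^{-m_k(1-t)}dt\le\frac2{m_k}.$$

Given $N_u$, the count $Z_j$ is $\mathrm{Bin}(N_u,\beta_j)$. Given $N_k$, the count $Z_k$ is $\mathrm{Bin}(N_k,v_k)$. By (16), the first two terms in the bracket contribute at most $8w_j$ and $8q_k/(m_kv_k)\le8\omega_k$. By Lemma 4, the last two contribute at most $768\omega_u$ and $768\omega_k$. The total is at most $3104\,W_j$.

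**Proof of (10).** After projection, $|\ln(\hat\alpha_j/\alpha_j)|\le\min\{\tau,|\ln(\tilde\alpha_j/\alpha_j)|\}$. Also $|\hat\alpha_j-\alpha_j|\le e\,\alpha_j|\ln(\hat\alpha_j/\alpha_j)|$. Now use (9) and $3200e^2<24000$. Q.E.D.

## Appendix III: Derivation of Equation (11)

The records are equivalent to the confirmations, which can be generated from the source downward. At a node $u$ that the probe is known to have reached, the outgoing confirmations are independent Bernoulli$(\beta_i)$ variables. If $u\in U$, they are conditioned not to be all zero. Hence the information is block diagonal in the parameters $\beta$, with one block for each node that has outgoing links.

Node $u$ is sampled $m_uv_u$ times on average. Let $\beta$ be its outgoing vector and $D=\mathrm{diag}(\beta_i(1-\beta_i))$. In the coordinates $\ln o_i$, the information of one sample is its covariance matrix. The block is therefore $m_u[D-(q_u/v_u)\beta\beta^{\mathsf T}]$.

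For $u\in U$, apply the Sherman–Morrison formula, using $v_u-q_u\sum_io_i=\lambda_u$. In the coordinates $\beta$, the inverse block is

$$D/m_u+\omega_u\beta\beta^{\mathsf T},$$

and this also holds for $u\in O$. The resulting variance of $\ln\beta_j$ is $w_j+\omega_u$.

For $k\in U$ we have $\partial v_k/\partial\beta_i=q_k/(1-\beta_i)$. So the variance of $\ln v_k$ is

$$\frac1{v_k^2}\Big[\frac{q_k(v_k-\lambda_k)}{m_k}+\omega_k(v_k-\lambda_k)^2\Big]=\omega_k-\frac{q_k}{m_kv_k}.$$

For $k\in O$ it is zero. The two parts of $\ln\alpha_j=\ln\beta_j-\ln v_k$ belong to different blocks, so their variances add. This gives (11). On a single-source tree, $m_k=m_u\alpha_j$, and hence $w_j-q_k/(m_kv_k)=(1-\alpha_j)/m_k$. Q.E.D.

## Appendix IV: Proofs of the Corollaries

Below, $c$ and $C$ denote positive constants that do not depend on $L$.

We first bound $v$ when all $\alpha_j\ge a$. Let $v_{(i)}$ be the least value of $v_k$ at height $i$ above the receivers. Since $(1-x)^b\le1/(1+bx)$, we have $1/v_{(i)}\le1+1/(ba\,v_{(i-1)})$. Therefore

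$$\frac1{v_{(i)}}\le\sum_{l=0}^i(ba)^{-l}\le LK_i,\qquad K_i=\max\{1,(ba)^{-i}\}. \tag{21}$$

This is a case of Lyons's bound for percolation on trees [14]. An unobservable node at height $i$ also has $\lambda_k\ge(av_{(i-1)})^2$.

### A. Corollary 1

For a depth $h$, put

$$M_h=b^h\max\{(b/a)^{L-h},\,(ba)^{-2(L-h)}\}=b^{\,h+g_0(L-h)}.$$

*Upper bound.* Place monitors on all nodes at depths $1,\dots,h$, with $h$ as large as the budget allows. Then $h=\mu L+O(1)$. Suppose that $m_k\ge m^*$ at these nodes and at the source.

A link ending at depth $l\le h$ has $W_j\le C/m^*$. By (21), a link ending at depth $l>h$ has

$$W_j\le\frac{CL^2K_{L-l}^2}{m^*a^{l-h}}.$$

The function $l\mapsto b^la^{-(l-h)}K_{L-l}^2$ is log-convex, and it is at most $M_h$ at $l=h$ and at $l=L$. Hence $\sum_jW_j\le CL^3M_h/m^*$. The squared error of $\min\{\tilde\alpha_j,1\}$ is at most $\ell(\tilde\alpha_j/\alpha_j)$. By (9), $m^*=CL^3M_h/\delta$ suffices.

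This value of $m^*$ is reached if the source sends $\lceil m^*a^{-h}\rceil$ probes. With active monitors, it is also reached if each of the $O(b^h)$ sources sends $\lceil m^*\rceil$. In all three cases the cost is at most $Cb^{(\gamma-1)h}m^*\le CL^3d^g$.

*Lower bound.* Fix any placement and any strategy of cost $n$. Take the box $a\le\alpha_j\le ae^{1/L}$, whose width is $1/L$. In this box, a path of $l$ links has pass probability at most $e\,a^l$, and $1-\alpha_j\ge c$ for large $L$.

Let $h=\lceil\mu L+3\log_bL\rceil$. Let $H$ be the set of nodes $k$ at depth $h$ such that $T_k$ contains no internal monitor. Then $|H|\ge b^{h-1}-d^\mu\ge b^{h-1}/2$.

For each $\alpha$ in the box, the average of $m_k$ over $H$ is at most $\bar m=Cnb^{-(\gamma-1)h}$. In case (i) this holds because $m_k\le ena^h$. In case (ii), one probe adds at most $e\max\{1,(ba)^h\}$ to $\sum_{k\in H}m_k$. In case (iii), $m_k\le en/(1-a)$.

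So at least half of the nodes in $H$ have $m_k\le2\bar m$. Let $k$ be one of them. Each of the $b^{L-h}$ receiver links below $k$ has $w_j\ge ca^{-(L-h)}/\bar m$. Moreover, $q_k\ge c$, and a union bound gives $v_k\le e(ba)^{L-h}$. Conditioning on the first confirmed outgoing link shows that $\lambda_k\le v_k^2$. Thus $\omega_k\ge c(ba)^{-2(L-h)}/\bar m$.

Summing over these receiver links and over the links into these nodes, we obtain, throughout the box,

$$\sum_j\alpha_j^2\min\{L^{-2},W_j\}\ge c\min\{b^hL^{-2},\ M_h/\bar m\}.$$

Since $b^hL^{-2}\to\infty$, Theorem 1 forces $\bar m\ge cM_h/\delta$. That is, $n\ge cb^{\gamma h+g_0(L-h)}\ge d^gL^{-C}$. Q.E.D.

### B. Corollary 2

Suppose all $\alpha_j\ge e^{-\epsilon}$. We claim that $q_k\le\epsilon$ at every node. If this holds at the children of $k$, then $1-\beta_i\le2\epsilon$ on each outgoing link, so $q_k\le4\epsilon^2\le\epsilon$. The claim follows by induction. It gives $\beta_j\ge1/2$ and $\lambda_k\ge1/4$, hence $W_j\le C\epsilon e^{\epsilon L}/n$. The upper bound follows from (9).

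For the lower bound, take the box $e^{-\epsilon}\le\alpha_j\le e^{-\epsilon+1/L}$. In it $1-\alpha_j\ge\epsilon/4$, so each of the $b^{L-1}$ receiver links has $w_j\ge c\epsilon e^{\epsilon L}/n$. Theorem 1 gives

$$\delta\ge cd\min\{L^{-2},\ \epsilon e^{\epsilon L}/n\},$$

and $dL^{-2}\to\infty$.

Finally, $\epsilon e^{\epsilon L}=O(1)$ means $xe^x=O(L)$ for $x=\epsilon L$. This is equivalent to $x\le\ln L-\ln\ln L+O(1)$. Q.E.D.

### C. Corollary 3

Since $ba>1$, the sum in (21) is bounded. So $W_j\le C/(nA_{0k})$ for $j=(u,k)$. Use (9) and the inequality $\min\{1,x\}\le x^\theta$ for $0<\theta\le1$. The Bayes error is at most

$$Cn^{-\theta}\sum_{l\le L}b^{\,l(1+\Lambda(\theta))}\le Cn^{-\theta}d^{1+\Lambda(\theta)}.$$

Optimizing over $\theta$ gives the upper bound.

For the lower bound, we may assume that the estimates lie in $[a,a']$. Fix $\tau\le1$ with $ae^{\tau/3}\le a'$. For a receiver link $j=(u,k)$, condition on all other links. The density of $\ln\alpha_j$ is bounded below on a segment of length $\tau/3$, and $w_j\ge(1-a')/(nA_{0u})$ there. By (15), the Bayes error is at least

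$$cd\;\mathbf E\min\{1,\ 1/(nA)\},$$

where $A$ is a product of $L-1$ independent pass probabilities.

Let $n\le d^\nu$, and let $\Lambda^*$ be the Legendre transform of $\Lambda$. Cramér's theorem and Varadhan's lemma [15], applied to the bounded variables $-\log_b\alpha_j$, give

$$\lim_{L\to\infty}\frac1L\log_b\mathbf E\min\{1,1/(d^\nu A)\}=\sup_y\big[\min\{0,y-\nu\}-\Lambda^*(y)\big]=\min_{0\le\theta\le1}\big[\Lambda(\theta)-\theta\nu\big].$$

The second equality follows from $\min\{0,y-\nu\}=\min_{0\le\theta\le1}\theta(y-\nu)$ and the minimax theorem. If $\nu<g$, the last minimum is strictly greater than $-\kappa$. The Bayes error then exceeds $d^{1-\kappa}$ for large $L$. Q.E.D.
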